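# Locally optimal vertices of arrangements and the complexity of finding a Camion basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimizing a linear function over the vertices of an arrangement of hyperplanes, or of an unbounded polyhedron, is known to be NP-hard. In this paper, we ask for much less, namely a vertex that cannot be improved by a single pivot. We show that finding such a vertex is PLS-complete, even for simple arrangements and simple polyhedra. From this we deduce that it is PLS-complete to find a Camion basis of a rational matrix, or equivalently a simplicial region of a central arrangement. In all these results the dimension is part of the input and numbers are encoded in binary.

## 1 Introduction

In their analysis of backtrack algorithms for vertex enumeration, Fukuda, Liebling and Margot [6] proved that it is NP-complete to decide whether a polyhedron, or an arrangement of hyperplanes, has a vertex $v$ with $c\cdot v\ge K$. The obvious heuristic for these optimal vertex problems is to pivot from vertex to vertex as long as the objective increases, ignoring unbounded rays. This leads to the following question:

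> Can one find in polynomial time a vertex that no single pivot improves?

For a simple polytope the answer is yes, since such a vertex is a solution of a linear program. For unbounded polyhedra and for arrangements, a local optimum need not be global, and the results of [6] do not apply.

The question is closely tied to a classical existence theorem. Camion [2] proved that every real matrix of full column rank has a row basis such that, after changing the signs of some rows, every row is a nonnegative combination of the basis. Geometrically, every central arrangement of full rank has a simplicial region; see also Shannon [13]. Thus we may also ask:

> Can one find a Camion basis in polynomial time?

Fonlupt and Raco [5] gave an algorithm that is polynomial for totally unimodular matrices. Fukuda and Musitelli [7] gave a polynomial recognition procedure, and a faster search algorithm that is polynomial for certain classes containing the totally unimodular matrices. To our knowledge, neither a polynomial algorithm nor a hardness result was known for general matrices.

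Since a solution always exists, we use the class PLS of local search problems [9]. We prove that the following problems are PLS-complete, for rational data in binary and variable dimension:

- finding a locally optimal vertex of an arrangement, even a simple one (Theorem 4.1);
- finding a locally optimal vertex of a possibly unbounded polyhedron, even a simple one (Theorem 4.2);
- finding a Camion basis (Theorem 5.1).

Hence both questions have a negative answer unless every problem in PLS is solvable in polynomial time. This concerns all algorithms, unlike hardness results for following a particular pivot rule [4]. PLS-completeness was previously shown for a different geometric exchange problem, arising from the colorful Carathéodory theorem [11].

The main difficulty is that an arrangement has no feasibility constraints. Any $n$ hyperplanes with independent normals form a vertex, so a reduction must account for exponentially many unintended vertices. In Section 3 we build an arrangement whose local optima *above a known level* solve a PLS-complete problem. In Section 4 we destroy all other local optima by adding two variables and four hyperplanes. In Section 5 we remove the objective function by gluing six copies of the arrangement.

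Some ingredients are borrowed. Geometrically decreasing weights on the gates of a circuit are standard in PLS reductions [10, 12]. We use lexicographic perturbation and the Vandermonde perturbation of [3]. That an extreme vertex yields a Camion basis is classical; see [1, 13]. Gluing along a common element was used by Gu and Knauer [8] to construct an oriented matroid without simplicial topes.

## 2 Basic Terminology

A search problem *reduces* to another if there are polynomial-time maps that send each instance of the first to an instance of the second, and every solution of the latter back to a solution of the former. The class PLS consists of the problems that reduce to finding a local optimum in a setting where an initial solution, the objective value and an improving neighbor are computable in polynomial time. The following problem contains weighted maximum cut with the flip neighborhood, and is therefore PLS-complete by the theorem of Schäffer and Yannakakis [12].

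QUADRATIC FLIP (QF)

**Input:** A multilinear quadratic polynomial $q_0(z_1,\dots,z_d)$ with integer coefficients and $q_0(0)=0$.

**Output:** A point of $\{0,1\}^d$ at which no *flip* (change of one coordinate) increases $q_0$.

Let $A$ be a rational $m\times n$ matrix of rank $n$ with nonzero rows $a_i$, and let $b$ be a rational $m$-vector. The arrangement $\mathcal H(A,b)$ consists of the hyperplanes $a_i\cdot x=b_i$. A *basis* $B$ is a set of $n$ of them with independent normals. Their common point is the *vertex* $v(B)$, and its *value* for an objective $c$ is $c\cdot v(B)$. Two bases are *neighbors* if they differ by one exchange. A basis is *locally optimal* if no neighbor has a larger value.

The arrangement is *simple* if every vertex lies on exactly $n$ hyperplanes. The same definition applies to the polyhedron $P(A,b)=\{x:Ax\le b\}$. A basis is *feasible* if its vertex lies in $P(A,b)$.

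LOCALLY OPTIMAL VERTEX OF AN ARRANGEMENT (LVA)

**Input:** Rational $A$, $b$ and $c$, where $A$ has rank $n$.

**Output:** A locally optimal basis of $\mathcal H(A,b)$.

LOCALLY OPTIMAL VERTEX OF A POLYHEDRON (LVP)

**Input:** Rational $A$, $b$ and $c$, where $P(A,b)$ has a vertex.

**Output:** A feasible basis having no feasible neighbor of larger value.

Both problems clearly belong to PLS.

We shall also specify instances of LVA homogeneously, by linear forms $h_1,\dots,h_m$ on $\mathbb R^r$ and a ratio $f/p$ of linear forms. This means the arrangement of the hyperplanes $h_i=0$ in the affine space $p=1$, with objective $f$. A basis is then a set of $r-1$ independent forms whose common zero $X\ne0$ has $p(X)\neq0$. Its value is $f(X)/p(X)$.

Our constructions involve parameters that must be sufficiently large or small. In each case, the requirement is that certain nonzero polynomials in the parameter have their limiting sign. These polynomials are formed from a bounded number of minors of the data, so after clearing denominators they have integer coefficients of polynomial length. The nonzero roots of an integer polynomial with coefficients bounded by $H$ have absolute value strictly between $1/(H+1)$ and $H+1$. Hence a single value of polynomial length, computable in advance, meets all the requirements, however many there are. Each reduction fixes only a constant number of parameters in succession, and thus runs in polynomial time.

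## 3 Simulating flips by pivots

In this section, we transform an instance $q_0$ of QF into an arrangement whose local optima above a known level are all meaningful.

First we add a variable $z_0$ and set
$$q=2q_0+\sum_{i=0}^d z_i-C(1-z_0)\sum_{i=1}^d z_i ,$$
where $C$ is a large even integer. Every flip changes $q$ by an odd integer. Raising $z_0$ always increases $q$, and when $z_0=0$, so does lowering any other variable. A local maximum of $q$ has $z_0=1$ and gives a local maximum of $q_0$.

Take a polynomial-size circuit with inputs $0,\dots,d$ and NAND gates $d+1,\dots,N$ in topological order. We require for each input $j$ a gate $\gamma(j)$ that outputs 1 exactly when flipping $z_j$ increases $q$. Denote the two predecessors of gate $j$, possibly equal, by $j'$ and $j''$.

Let $E$ be the multiset of *edges* consisting of all pairs $(i,j)$ with $0\le i<j\le d$, and of the two *wires* $(j',j)$ and $(j'',j)$ of each gate $j$. In an edge $(i,j)$ we call $i$ the *tail* and $j$ the *head*. Give each gate its own variable $z_j$, put $w_j=70|E|\,8^{N-j}$, and define
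$$Q(z)=w_d\,q(z_0,\dots,z_d)+\sum_{j>d}w_jz_j(3-2z_{j'}-2z_{j''}) .$$
We write this polynomial as $Q(z)=\sum_i\ell_iz_i+\sum_{e=(i,j)\in E}W_ez_iz_j$.

At a binary point $z$, call a gate $j$ *active* if it is incorrect, that is, if $z_j\ne1-z_{j'}z_{j''}$. Call an input $j$ *active* if $z_{\gamma(j)}=1$. Let $z^*$ be the point with all inputs 0 and all gates correct. Then:

**(Q1)** Every flip changes $Q$ by at least $30|E|$ in absolute value.

**(Q2)** Flipping the largest active index increases $Q$. If no index is active, the inputs form a local maximum of $q$.

**(Q3)** No index $j\ge1$ is active at $z^*$, and every other binary $z$ with $z_0=0$ satisfies $Q(z)\le Q(z^*)-30|E|$.

Indeed, flipping gate $j$ changes its own term by at least $w_j$, upwards exactly when the gate was incorrect. It changes the later terms by at most $\sum_{l>j}4w_l<4w_j/7$. Likewise, when an input is flipped, the change of $w_dq$ dominates. This gives (Q1) and (Q2). For (Q3), observe that every other binary point with $z_0=0$ has an improving flip that keeps $z_0=0$.

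Number the edges $e=1,\dots,|E|$ in nonincreasing order of their heads, and call an edge with a larger number *higher*. Choose distinct rationals $\theta_e\in[1/3,2/3]$. For a wire $e$, let $\pi(e)$ be the tail of the other wire of the same gate. For any other edge $e=(i,j)$, let $\pi(e)=\gamma(j)$. With a large parameter $M$, define for $e=(i,j)$ and $\beta\in\{0,1\}$ the affine function
$$\Delta_e^\beta(z)=\begin{cases}(1-2\beta)\bigl(1-z_i-(z_{\pi(e)}-\theta_e)/M\bigr)&\text{if $e$ is a wire,}\\ (z_{\pi(e)}-\theta_e)/M&\text{otherwise.}\end{cases}$$
For binary $z$, put $\Delta_e(z)=\Delta_e^{z_j}(z)$. Inspection of the cases shows that
$$|\Delta_e(z)|\ge\frac1{3M},\qquad\text{and}\qquad \Delta_e(z)>0\iff\text{the head of $e$ is active.}\tag{3.1}$$

The arrangement has coordinates $z_0,\dots,z_N$, one coordinate $s_e$ for each edge, and one more coordinate $y$. Its dimension is $\nu=N+|E|+2$. Put $\lambda_0(x)=x$ and $\lambda_1(x)=1-x$. The hyperplanes are $y=0$ and $y=M^{-2}$, the *bounds* $z_i=0$ and $z_i=1$, and four *pieces* for each edge $e=(i,j)$:
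$$s_e=M^{3e}\lambda_\alpha(z_i)+W_e\,\alpha\, z_j\qquad(\alpha=0,1),\tag{3.2}$$
$$s_e=M^{3e}\lambda_\beta(z_j)+W_e\,\beta\, z_i-\Delta_e^\beta(z)\qquad(\beta=0,1).\tag{3.3}$$
We say that (3.2) and the bound $z_i=\alpha$ are *on $i$ with label $\alpha$*, and that (3.3) is *on $j$ with label $\beta$*. The objective is $c=c_0+(\eta,\eta^2,\dots,\eta^\nu)$, where $c_0$ represents $\sum\ell_iz_i+\sum s_e+y$ and $\eta>0$ is small but independent of $M$.

Informally, each edge keeps one of its endpoints fixed, so that its term $W_ez_iz_j$ is linear in the other. By (3.1), it gains by releasing its head exactly when the head is active.

We now describe the vertices that remain bounded as $M\to\infty$. A set $B$ of hyperplanes is a *pattern at* $\bar z\in\mathbb R^{N+1}$ if the following two conditions hold.

1. $B$ contains exactly one hyperplane for $y$, and one or two pieces of each edge. The edge is called *single* or *double* accordingly. Every bound or piece of $B$ on an index $i$ has label $\bar z_i$.
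2. The double edges are matched bijectively with the indices having no bound in $B$. If $e$ is matched with $k$, we say that $e$ *pins* $k$, and we require one of the following:
   - *(end pin)* $k$ is an endpoint of $e$, and $B$ contains no piece on $k$ of a higher edge;
   - *(middle pin)* $k=\pi(e)$ and $\bar z_k=\theta_e$; moreover, if $e$ is a wire, its tail $i$ has $\bar z_i=1$.

An edge *holds* an endpoint if it has a piece of $B$ on that endpoint and does not pin it. If $\bar z$ is binary, there are no middle pins and every edge holds exactly one endpoint.

**Lemma 3.1** *(a) For large $M$, a pattern at $\bar z$ is a basis. Its vertex is bounded as $M\to\infty$, it satisfies $z\to\bar z$, and its limiting value is within $2|E|$ of $Q(\bar z)$. If $\bar z$ is binary, then $z=\bar z+O(M^{-3})$, and for $e=(i,j)$ we have, up to $O(M^{-3})$,*
$$s_e=\begin{cases}W_e\bar z_i\bar z_j&\text{if $e$ holds } i,\\ W_e\bar z_i\bar z_j-\Delta_e(\bar z)&\text{if $e$ holds } j.\end{cases}\tag{3.4}$$

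*(b) Suppose a point whose coordinates are rational functions of $M$ is bounded as $M\to\infty$ and lies on a set $B$ of $\nu$ of the hyperplanes. Then $B$ is a pattern.*

**Proof.** Subtracting (3.3) from (3.2) gives
$$M^{3e}\bigl(\lambda_\alpha(z_i)-\lambda_\beta(z_j)\bigr)=W_e\bigl(\beta(z_i-\alpha)-\alpha(z_j-\beta)\bigr)-\Delta_e^\beta(z).\tag{3.5}$$

(a) Eliminate $y$, the $s_e$, and the variables with a bound in $B$. There remains one equation (3.5) for each double edge. If $e$ pins $k$, introduce the unknown $u_k=M^{3e}\lambda_{\bar z_k}(z_k)$ for an end pin, and $u_k=z_k-\theta_e$ for a middle pin.

If $e$ holds $l$, then $l$ either has a bound in $B$ or has an end pin from a higher edge. Hence $M^{3e}\lambda_{\bar z_l}(z_l)$ is either 0 or $O(M^{-3})u_l$. Multiply the equations of the middle pins by $M$. The equation of the edge pinning $k$ then says that $u_k$ equals a bounded constant plus a combination of the unknowns with coefficients $O(1/M)$. Such a system has a unique solution for large $M$, and this solution is bounded.

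Reading each $s_e$ from a piece on a held endpoint gives (3.4) in the binary case. In general it shows that the limit of $s_e$ is within 1 of $W_e\bar z_i\bar z_j$. Thus the limiting value for $c_0$ is within $|E|$ of $Q(\bar z)$. For small $\eta$, passing to $c$ changes it by at most $|E|$.

(b) Let $\bar z$ be the limit of $z$. A piece of $e$ on $k$ with label $\alpha$ forces $z_k=\alpha+O(M^{-3e})$. Hence the labels agree with $\bar z$, and each edge has at most one piece on each endpoint.

Let $e=(i,j)$ have two pieces in $B$. If $\bar z_{\pi(e)}=\theta_e$, and also $\bar z_i=1$ in case $e$ is a wire, assign $\pi(e)$ to $e$. Otherwise $|\Delta_e^\beta(z)|=\Omega(1/M)$. By (3.5), some endpoint $k$ then satisfies $|z_k-\bar z_k|=\Omega(M^{-3e-1})$, so $B$ contains no bound on $k$ and no piece on $k$ of a higher edge. In this case assign $k$ to $e$.

This assignment is injective. Indices assigned in the first way have distinct fractional limits. An index assigned in the second way has a binary limit, and is assigned to the highest edge with a piece on it. No assigned index has a bound in $B$. Thus the bounds and the double edges together number at most $N+1$, and $|B|\le(N+1)+|E|+1=\nu$. Equality holds, which gives conditions 1 and 2. ∎

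**Lemma 3.2** *Let $B$ be a pattern at $\bar z$. Unless $\bar z$ is binary and has no active index, some neighbor of $B$ is a pattern and has a larger value for large $M$.*

**Proof.** We use the following observation twice. Suppose that $0<z_k<1$ at $v(B)$. Suppose also that exchanging one fixed member of $B$ for either bound on $k$ gives two patterns, at points that differ only in coordinate $k$. All indices adjacent to $k$ in $E$ are then binary at these points. By (Q1) and Lemma 3.1, the two values are different. Since $v(B)$ lies strictly between the two vertices, one of them is better.

If an edge has a middle pin on $k$, the observation applies to either of its two pieces. We may therefore assume that $\bar z$ is binary. Let $k$ be its largest active index.

The edges with head $j\ge k$ form an initial segment of the numbering. Say that such an edge *prefers* its head if $j>k$, and its tail if $j=k$. By (3.1) and (3.4), holding the preferred endpoint makes $s_e$ larger by $\Omega(1/M)$ than holding the other.

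Suppose that not all of these edges are single and hold their preferred endpoints. Let $e$ be the lowest exception, with preferred endpoint $l$ and other endpoint $l'$. There are three cases.

- *$e$ is single and holds $l'$.* Exchange its piece for the piece on $l$ with label $\bar z_l$. All lower edges are single, so any edge pinning $l$ is higher than $e$. The result is therefore a pattern at $\bar z$, and it is better by (3.4).
- *$e$ pins $l$.* Exchange its piece on $l'$ for the bound $z_l=\bar z_l$. The result is a pattern in which $e$ holds $l$, and it is again better.
- *$e$ pins $l'$.* No higher edge has a piece of $B$ on $l'$. No lower edge has one either, because no lower edge prefers $l'$. Moreover, (3.5) gives $M^{3e}\lambda_{\bar z_{l'}}(z_{l'})=|\Delta_e(\bar z)|+O(M^{-3})>0$, so $0<z_{l'}<1$. The observation applies to the piece of $e$ on $l'$.

If there is no exception, $B$ contains no piece on $k$, and thus contains a bound on $k$. Exchanging it for the opposite bound gives a pattern at the point obtained by flipping $k$. This pattern is better by (Q1), (Q2) and Lemma 3.1. ∎

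Let $B_0$ be the pattern at $z^*$ consisting of $y=0$, a bound on every index, and a piece on the head of every edge. Let $B_1$ be the same pattern with $y=M^{-2}$ instead. Clearly $B_1$ is better than $B_0$.

**Lemma 3.3** *For large $M$, every pattern other than $B_0$ and $B_1$ that contains the bound $z_0=0$ is worse than $B_0$.*

**Proof.** Let the pattern be at $\bar z$. By multilinearity, $Q(\bar z)$ is the expectation of $Q$ at a random binary point with independent coordinates and mean $\bar z$. If $\bar z\ne z^*$, this random point differs from $z^*$ with probability at least $1/3$. Then $Q(\bar z)\le Q(z^*)-10|E|$ by (Q3), and Lemma 3.1 applies.

If $\bar z=z^*$, all $\Delta_e(\bar z)$ are negative. An edge holding its tail loses $\Omega(1/M)$, which $y$ cannot compensate. So assume that every edge holds its head. A double edge would pin its tail $i$, and $i\ne0$ because index 0 has a bound. But $i$ is then the head of a higher edge, which has a piece on $i$, a contradiction. Hence all edges are single, and the pattern is $B_0$ or $B_1$. ∎

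We collect what is needed later in homogeneous form.

**Proposition 3.4** *From an instance $q_0$ of QF one can compute in polynomial time rational forms $h_1,\dots,h_m$ on $\mathbb R^r$ with $r\ge4$, an objective $\varphi=f/p$, and distinct members $g_1,\dots,g_{r-1},h^*$ of the list of forms, with the following properties.*

*(a) Any $r$ of the $h_i$ are independent. At the common zero of any $r-1$ of them, $p\ne0$ and $|\varphi|\ge1$.*

*(b) Every locally optimal basis of positive value yields a solution of $q_0$ in polynomial time.*

*(c) The vertices $v_0$ of $\{g_1,\dots,g_{r-1}\}$ and $v_1$ of $\{g_1,\dots,g_{r-2},h^*\}$ satisfy $0<\varphi(v_0)<\varphi(v_1)$. Every other vertex on $g_1=0$ has negative value.*

*(d) On each line obtained by dropping a form $g_k$ from one of these two bases, $\varphi$ is a strictly decreasing function of $g_k/p$.*

**Proof.** Write $x$ for the vector of the $\nu$ coordinates above. Homogenize with a new coordinate $t$, so that $r=\nu+1$. Add $\delta(1,i,\dots,i^{r-1})$ to the coefficient vector of the $i$th form. Every $r\times r$ minor is a polynomial in $\delta$ whose leading coefficient is a Vandermonde determinant. Hence any $r$ forms are independent for small $\delta>0$.

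Let $B$ be a set of $\nu$ forms. Their common zero is the vector of signed maximal minors, a nonzero polynomial in $\delta$. Let $X_B=(x,t)$ be its lowest nonzero coefficient. Its entries are Laurent polynomials in $M$. It lies on the unperturbed hyperplanes of $B$, and it is the projective limit of the common zero as $\delta\to0$.

If $B$ is not a pattern, Lemma 3.1(b) shows that $t$ is zero or has smaller degree in $M$ than $x$. Let $u\neq0$ be the leading coefficient vector of $x$. Then $c\cdot u$ is a nonzero polynomial in $\eta$, so it is nonzero for small $\eta$, independently of $M$. Hence $t/(c\cdot x)\to0$ at $X_B$ as $M\to\infty$.

By the same argument applied to direction vectors, $c$ is nonconstant on each of the $\nu$ unperturbed lines through $v(B_0)$. The corresponding lines through $v(B_1)$ are their translates in the direction of $y$.

Choose $K>2|E|+1+\max_{[0,1]^{N+1}}|Q|$ and put $p=Kt-c\cdot x$. Fix $\eta$, then $M$, then $\delta$. Now $p\ne0$ at all vertices. At patterns, $t/p$ exceeds $1/(2K)$ and respects all strict comparisons obtained above. At all other bases, $|t/p|<1/(2K)$.

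Let $g_1,\dots,g_{r-1}$ be the perturbed forms of $B_0$, beginning with $z_0=0$ and ending with $y=0$. Let $h^*$ be the perturbed form of $y=M^{-2}$. Choose $\tau$ below the value of $t/p$ at $v_0$ but above all smaller values at vertices, and let $f$ be a large positive multiple of $t-\tau p$.

Then (a) holds, and every basis of positive value is a pattern. Property (b) follows from Lemma 3.2 and (Q2), since a binary $\bar z$ can be read from the labels. Property (c) follows from Lemma 3.3. Finally, corresponding slopes at $v_0$ and $v_1$ are nonzero and have equal signs, so (d) is obtained by choosing the sign of each $g_k$. ∎

## 4 Local vertex problems and PLS-completeness

The arrangement of Proposition 3.4 may have many local optima of negative value. We eliminate them with a second objective, of lexicographic type, that leads from every vertex to $v_0$. The numerator and the denominator of the objective become variables, each of which can follow either objective.

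**Theorem 4.1** *LVA is PLS-complete, even for simple arrangements.*

**Proof.** Take the data of Proposition 3.4, and call its forms and vertices *old*. Put $\varphi_0=\varphi(v_0)\ge1$, $\rho=1/(4r)$ and $g_r=2p$. With a large parameter $\Lambda$, define
$$G_k=\Lambda^{r-k}g_k\quad(1\le k\le r),\qquad p'=\sum_{k=1}^rG_k,\qquad f'=\rho\sum_{k=1}^r kG_k .$$
Add two variables $\xi,\zeta$ to $X\in\mathbb R^r$, and four hyperplanes:
$$N_1:\ \xi=f(X),\qquad N_2:\ \xi=\rho\zeta+f'(X),\qquad D_1:\ \zeta=p(X),\qquad D_2:\ \zeta=p'(X).$$
Let $K'$ exceed $|\varphi|$ at all old vertices. The new objective is $\zeta/(K'\zeta-\xi)=1/(K'-\psi)$, where $\psi=\xi/\zeta$.

Call the limit of $\psi$ as $\Lambda\to\infty$ the *level* of a basis. All finite levels below are less than $K'$. Thus, for large $\Lambda$, bases of finite level are ordered by $\psi$, and are better than bases of infinite level.

A basis has $r+1$ members, of which at most $r$ are old. Its *type* is the set of new hyperplanes it contains. We show that a locally optimal basis must consist of $N_1$, $D_1$ and a locally optimal old basis of positive value.

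For an old vertex $v$, let $\kappa(v)$ be the least $k$ with $g_k(v)\ne0$. By (a), the basis of $v$ contains $g_1,\dots,g_{\kappa(v)-1}$. We have $\kappa(v)=r$ only for $v=v_0$.

*Case 1: two new hyperplanes.* The old members define an old vertex $v$. The levels are as follows.

| Type | $v\ne v_0$ | $v=v_0$ |
|---|---|---|
| $N_1D_1$ | $\varphi(v)$ | $\varphi_0$ |
| $N_1D_2$ | $0$ | $\varphi_0/2$ |
| $N_2D_1$ | $\infty$ | $\rho+1/2$ |
| $N_2D_2$ | $(\kappa(v)+1)\rho$ | $(r+1)\rho$ |
| $N_1N_2$ | $0$ | $\rho\varphi_0/(\varphi_0-1/2)\le2\rho$ |
| $D_1D_2$ | $\infty$ | $\infty$ |

The types $N_1N_2$ and $D_1D_2$ are improved by passing to $N_2D_2$. The types $N_1D_2$ and $N_2D_1$ are improved by passing to $N_2D_2$ if $v\ne v_0$, and to $N_1D_1$ if $v=v_0$.

For the type $N_2D_2$ with $v\ne v_0$, exchange an old member other than $g_1,\dots,g_{\kappa(v)-1}$ for $g_{\kappa(v)}$. This increases $\kappa$. If $v=v_0$, pass to $N_1D_2$.

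The type $N_1D_1$ is improved by passing to $N_1D_2$ if $\varphi(v)<0$. If $\varphi(v)>0$, it is improved by an old exchange unless $v$ is locally optimal.

*Case 2: one new hyperplane.* There are $r$ old members, so $X=0$. The level is infinite for $D_1$ and $D_2$, it is 0 for $N_1$, and it is $\rho$ for $N_2$. The first three types are improved by passing to $N_2$. For the type $N_2$, exchanging any old member for $D_2$ gives level at least $2\rho$.

*Case 3: three new hyperplanes.* There are $r-2$ old members. Let $g_k$ be the first of $g_1,\dots,g_{r-1}$ that is missing, and let $v$ be the old vertex obtained by adding it. Note that $g_1(v)=0$. Eliminating $\xi$ and $\zeta$ leaves one equation:
$$\sum_jG_j=p\qquad\text{for } N_1D_1D_2\text{ and }N_2D_1D_2,\tag{4.1}$$
$$\rho\sum_jjG_j=f-\rho p\qquad\text{for }N_1N_2D_1,\tag{4.2}$$
$$\rho\sum_j(j+1)G_j=f\qquad\text{for }N_1N_2D_2.\tag{4.3}$$
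On the common zeros of the old members, the leading term in $\Lambda$ is a nonzero multiple of $g_k$. So the solution $X$ is projectively unique and tends to $v$. Normalize $p(X)=p(v)=1$.

If $v=v_0$, all $G_j$ vanish at $X$ except $G_k$ and $G_r=2$. If $v\ne v_0$, put $l=\kappa(v)$, so that $k<l<r$. Then $|G_l|\to\infty$ and $G_j=o(G_l)$ for $j\ne k,l$. Consequently $G_k/G_l$ tends to $-1$, $-l/k$ and $-(l+1)/(k+1)$ under (4.1), (4.2) and (4.3), respectively.

- *Type $N_2D_1D_2$.* Here $\psi=\rho+f'$. If $v\ne v_0$, then $f'\sim\rho(l-k)G_l$, so the level is infinite; exchange $D_1$ for $g_k$. If $v=v_0$, then $G_k=-1$ and $\psi\le1/2$; exchanging $N_2$ for $N_1$ gives level $\varphi_0$.
- *Type $N_1N_2D_2$.* Here $\psi=f/p'$. If $v\ne v_0$, then $|p'|\to\infty$, so the level is 0; exchange $N_1$ for $g_k$. If $v=v_0$, then $\rho(k+1)G_k\to\varphi_0-2\rho(r+1)>0$, so the level is below $\varphi_0/2$; exchange $N_2$ for $g_k$.
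- *Types $N_1D_1D_2$ and $N_1N_2D_1$.* Here $\psi=\varphi(X)$ and the level is $\varphi(v)$. If this is negative, exchanging $D_1$ for $g_k$ gives level 0.

By (c), it remains to treat the last two types with $v\in\{v_0,v_1\}$. By (d), we have $\psi=\varphi(v)-\mu_kg_k(X)$, where $\mu_k>0$ depends on $v$ and $k$ but not on $\Lambda$. If $G_k>0$, we improve by passing to the type $N_1D_1$ at $v$.

This covers both types at $v_1$. There $l=r-1$, and $g_{r-1}(v_1)<0$ by (c) and (d), so $G_k>0$. It also covers $N_1N_2D_1$ at $v_0$, where $\rho kG_k\to\varphi_0-\rho-1/2>0$.

For $N_1D_1D_2$ at $v_0$, we have $G_k=-1$ and $\psi=\varphi_0+\mu_k\Lambda^{k-r}$. If $k<r-1$, exchanging $g_{r-1}$ for $g_k$ raises $\psi$ to $\varphi_0+\mu_{r-1}\Lambda^{-1}$. If $k=r-1$, exchanging $D_2$ for $h^*$ gives level $\varphi(v_1)>\varphi_0$.

*Case 4: four new hyperplanes.* There are $r-3$ old members. Let $g_k$ and $g_{k'}$, with $k<k'$, be the first two of $g_1,\dots,g_{r-1}$ that are missing. Let $v$ be the old vertex obtained by adding both. Now (4.1) and (4.2) both hold, and eliminating $G_k$ gives
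$$\sum_{j\ge k'}(j-k)G_j=4rf-(k+1)p .\tag{4.4}$$
The leading terms of (4.1) and (4.4) are multiples of $g_k$ and $g_{k'}$. Hence $X\to v$, and we normalize as before. We have $\psi=\varphi(X)$. If $\varphi(v)<0$, exchanging $D_1$ for $g_{k'}$ gives level 0 by Case 3.

Otherwise $v\in\{v_0,v_1\}$. By (4.4),
$$(k'-k)G_{k'}\to4r\varphi_0-2r+k-1\ \text{ at }v_0,\qquad (k'-k)G_{k'}\sim-(r-1-k)G_{r-1}\ \text{ at }v_1.$$
Thus $G_{k'}$ is positive, of order 1 at $v_0$ and of order $\Lambda$ at $v_1$. By (4.1), $G_k$ is at most of the same order. Writing $\varepsilon=g_{k'}(X)>0$, we obtain $g_k(X)=o(\varepsilon)$, and by (d),
$$\psi=\varphi(v)-\mu_{k'}\varepsilon+o(\varepsilon).$$
Exchange $N_2$ for $g_{k'}$. This gives the type $N_1D_1D_2$ with the same $k$ and $v$. There $G_k$ is of order 1 at $v_0$ and of order $\Lambda$ at $v_1$, so the new value of $\psi$ is $\varphi(v)+o(\varepsilon)$. This is an improvement.

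In all cases the assertion is proved. By Proposition 3.4(b), every locally optimal basis yields a solution of QF.

Finally, write the instance in affine coordinates and replace each $b_i$ by $b_i+\delta^i$, with a new small parameter $\delta>0$. The bases are unchanged, and strict comparisons between their values are preserved. If hyperplane $i$ is not in a basis $B$, its slack at $v(B)$ is a polynomial in $\delta$ with a nonzero coefficient at $\delta^i$. Hence the perturbed arrangement is simple, and its locally optimal bases are locally optimal for the unperturbed one. ∎

The case of polyhedra follows by lifting.

**Theorem 4.2** *LVP is PLS-complete, even for simple (unbounded) polyhedra.*

**Proof.** Given a simple arrangement $\mathcal H(A,b)$, consider the objective $c\cdot x$ on
$$P=\{(x,s)\in\mathbb R^{n+m}:\ s_i\ge0,\ \ s_i\ge a_i\cdot x-b_i\ \text{ for } i=1,\dots,m\}.$$
A feasible basis of $P$ contains at least one inequality for each $i$, and therefore both for exactly $n$ indices. These indices form a basis $B$ of the arrangement, and $x=v(B)$. Since the arrangement is simple, no further inequality is tight. Thus $P$ is simple, and its vertices are the lifts $s_i=\max(0,a_i\cdot x-b_i)$ of the vertices of the arrangement.

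If $B$ has a better neighbor, then the first vertex met in moving from $v(B)$ towards it is also better. No $a_i\cdot x-b_i$ changes sign on this segment, so the segment lifts to an improving edge of $P$. Hence every solution of LVP gives a solution of LVA. ∎

## 5 Camion bases and simplicial regions

Let $A$ be an $m\times n$ matrix of rank $n$. A set of $n$ independent rows is a *Camion basis* if, after multiplying some rows of $A$ by $-1$, every row is a nonnegative combination of these $n$. Equivalently, they bound a simplicial cone on which no row of $A$, viewed as a linear form, takes both signs.

CAMION BASIS (CB)

**Input:** A rational $m\times n$ matrix $A$ of rank $n$.

**Output:** A Camion basis of $A$.

**Theorem 5.1** *CB is PLS-complete.*

**Proof.** Membership in PLS follows from the classical extremal argument. Discard zero rows, and take $b=(\delta,\dots,\delta^m)$ and $c=(\eta,\dots,\eta^n)$ with small $\delta,\eta>0$. Then $\mathcal H(A,b)$ is simple and $c$ is nonconstant on each of its lines. Let $B$ be a locally optimal basis with vertex $v$. Let $d_1,\dots,d_n$ be the directions of the lines through $v$, with $c\cdot d_l>0$. No hyperplane outside $B$ meets a ray $v+\mathbb R_+d_l$, so $(a_i\cdot v-b_i)(a_i\cdot d_l)\ge0$ for all $i\notin B$ and all $l$. Hence no row takes both signs on the cone spanned by the $d_l$, and $B$ is a Camion basis.

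For hardness, let $(A,b,c)$ be a simple instance of LVA. Let $\Gamma$ bound $|c\cdot v|$ over all vertices, and choose $L>8\Gamma$. Put $\sigma_1=\sigma_2=\sigma_3=1$ and $\sigma_4=\sigma_5=\sigma_6=-1$. On the space of $(x^1,\dots,x^6,t)\in\mathbb R^{6n+1}$, take the forms
$$a_i\cdot x^j-b_it\quad(1\le i\le m,\ 1\le j\le6),\qquad t,\qquad g=Lt+\sum_{j=1}^6\sigma_j\,c\cdot x^j .$$
The forms of the first kind with a fixed $j$ make up *copy* $j$. Let $\mathcal B$ be a Camion basis of all these forms, and let $\mathcal C$ be its simplicial cone, chosen so that $t\ge0$ on $\mathcal C$.

For each copy, consider the vectors $a_i$ of its forms in $\mathcal B$. Call the copy *overfull* if they are dependent, *deficient* if they do not span $\mathbb R^n$, and *regular* if it is neither.

The members of $\mathcal B$ in an overfull copy have $t$ in their span, so at most one copy is overfull. For a deficient copy $j$, there is a nonzero vector supported on $x^j$ at which all members of $\mathcal B$ other than $g$ vanish. So at most one copy is deficient. If one is, then $g\in\mathcal B$, the vector is unique up to scaling, and $g$ does not vanish on it. It follows that there are regular copies of both signs $\sigma_j$.

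A regular copy $j$ determines a vertex $v_j$ of $\mathcal H(A,b)$. For each of its $n$ members of $\mathcal B$, let $R$ generate the extreme ray of $\mathcal C$ on which that member is nonzero. Write
$$x^j(R)=t(R)\,v_j+d .$$
The $n$ vectors $d$ obtained in this way are directions of the $n$ lines through $v_j$. We claim:

(i) the numbers $\sigma_j\,c\cdot d$, over all regular copies and all their directions, do not take both signs;

(ii) no open ray $\{v_j+\lambda d:\lambda>0\}$ contains a vertex of $\mathcal H(A,b)$.

Given the claims, some regular copy has $c\cdot d\ge0$ for all its directions, by (i). By (ii), all neighbors of its vertex lie in the directions $-d$. This vertex is locally optimal, and we find it by testing the regular copies.

To prove the claims, we distinguish two cases.

*Case 1: $t\in\mathcal B$, or some copy is overfull.* Then $t(R)=0$ for all the rays $R$ above. Apart from copy $j$, every copy that is not deficient has zero coordinates at $R$. If no copy is deficient, then $g(R)=\sigma_j\,c\cdot d$, and (i) follows. If copy $j'$ is deficient, then $g(R)=0$ gives $x^{j'}(R)=(\sigma_j\,c\cdot d)\,w$ for a fixed vector $w\ne0$. Choose $i$ with $a_i\cdot w\ne0$. The corresponding form of copy $j'$ does not take both signs on $\mathcal C$, and (i) follows again.

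*Case 2: $t\notin\mathcal B$, and no copy is overfull.* Each copy has at most $n$ members in $\mathcal B$. Since $|\mathcal B|=6n+1$, all copies are regular and $g\in\mathcal B$. The equation $g(R)=0$ becomes
$$\sigma_j\,c\cdot d=-L'\,t(R),\qquad\text{where } L'=L+\sum_{l=1}^6\sigma_l\,c\cdot v_l>2\Gamma .\tag{5.1}$$
As $t(R)\ge0$, this proves (i).

In both cases, $\mathcal C$ has an extreme ray on which $t>0$ and $x^j=tv_j$ for every regular $j$. In Case 1, take any extreme ray with $t>0$. In Case 2, take the one on which $g\ne0$.

Suppose that $v_j+\lambda d$, with $\lambda>0$, lies on a hyperplane $i$ outside the basis of $v_j$. By simplicity, $s=a_i\cdot v_j-b_i$ is nonzero. The form $a_i\cdot x^j-b_it$ has the sign of $s$ on the extreme ray just found, and it equals $s\,(t(R)-1/\lambda)$ at $R$. Hence $t(R)\ge1/\lambda$. This is impossible in Case 1. In Case 2, (5.1) gives $\lambda|c\cdot d|\ge L'>2\Gamma$, although $\lambda\,c\cdot d$ is the difference of the values of two vertices. This proves (ii), and the theorem follows from Theorem 4.1. ∎

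## 6 Concluding remarks

We have seen that the optimal vertex problems of [6] remain difficult when only local optimality is required, and that degeneracy is not the cause. We have also seen that the existence theorem of Camion and Shannon has the full computational strength of local search. In particular, the polynomial bounds of [5, 7] cannot be extended to all rational matrices, by any algorithm, unless every problem in PLS is solvable in polynomial time.

In fixed dimension, all three problems are solved in polynomial time by listing the bases. Our reductions also use coefficients of exponential magnitude, and we do not know whether a Camion basis of a $\{0,\pm1\}$-matrix can be found in polynomial time. Finally, the matrices built in Section 5 have many vanishing minors, so Theorem 5.1 leaves open the case of matrices in general position.
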